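\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\textbf{The Many-Player Silent Duel with Several Bullets\\ and Arbitrary Consolation Prize}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-player silent duel, $n$ equally accurate marksmen approach their targets, and a unit prize goes to the one who scores a hit from furthest away. If nobody hits, each receives a consolation prize $c$, where $0\le c<1$. Alpern and Howard found the unique symmetric equilibrium when each marksman has one bullet. We solve the game when each has $m$ bullets, for all $m$, $n$ and $c$. The solution is explicit, and every Nash equilibrium, symmetric or not, gives the same distribution for the distance of each player's first hit. We then allow unequal stocks of bullets. An equilibrium always exists, and in every equilibrium the chances of winning are proportional to the stocks, up to a total error of order at most $(\log M)/((1-c)M)$, where $M$ is the total number of bullets. The first-hit distributions remain unique if the stocks come in two sizes. Uniqueness for three or more sizes is left open.
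\end{abstract}

\section{Introduction}

Imagine that a sponsor offers a prize for the most ambitious design that can be made to work. Each competing laboratory can afford to build a few prototypes, and decides in secret how ambitious each of them should be. A bolder prototype is more likely to fail, and a laboratory is judged on the best of its prototypes that succeed. With a single prototype, the laboratory has only to weigh the risk of failing against the risk of being outdone. With several, it can insure a bold attempt by a cautious one, and it must expect its rivals to do likewise.

In the traditional language of games of timing, the laboratories are marksmen and the prototypes are bullets. Each marksman walks towards a target of his own and fires when he pleases, learning nothing about the shots of the others. The hit made at the longest range wins a unit prize. Should every shot miss, each marksman is paid a consolation prize $c$. With $n$ players, $c=1/n$ gives a constant-sum game, and $c=0$ gives a prize competition in which failure earns nothing.

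\citet[Theorem 2.1]{AH} showed that when each player has one bullet and $0\le c<1$ there is exactly one symmetric equilibrium, and they gave a formula for it. Our main result, Theorem~\ref{thm:main}, strengthens this in two ways. The players may have any common number $m$ of bullets, and we determine all the Nash equilibria, without assuming symmetry. Theorem~\ref{thm:unequal} then treats unequal stocks of bullets. There we prove existence, describe the form of the equilibria and estimate the chances of winning, but we prove uniqueness of the outcome only for stocks of at most two sizes.

The literature on silent duels has two branches; see \citet{Radzik} for a survey. One allows several bullets but only two players. Its central result is the solution of the zero-sum duel by \citet{Restrepo}, also presented by \citet{Karlin}, in which successive bullets are fired at random in successive intervals. The other branch allows many players with one bullet each. The case $c=0$ was solved by \citet{Sakaguchi}, with uniqueness due to \citet{HO}, and \citet{PS} extended it, under assumptions on the accuracy functions, to players of unequal skill. \citet{HAR} found the symmetric equilibrium for $c=1/n$, and \citet{Abraham} studied a variant with a penalty for missing. We know of no earlier solution with both many players and many bullets. Unlike Restrepo, and Presman and Sonin, we assume throughout that the players are equally accurate.

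\section{The model and solution}

There are $n\ge2$ players, and Player $i$ has a \emph{stock} of $m_i\ge1$ bullets. As in \citet{AH}, a distance is identified with the probability $x\in[0,1]$ of missing from that distance. A pure strategy for Player $i$ is a list
\[
0\le x_1\le x_2\le\dots\le x_{m_i}\le 1
\]
of firing distances. Thus bullet $m_i$ is fired first and bullet $1$ last. A mixed strategy is any probability distribution on such lists. The players randomise independently of one another, and given the distances all shots succeed or fail independently.

A player's \emph{score} is the distance of his first hit, or $-1$ if he never hits. If the highest score is non-negative, the players who attain it share a unit prize equally. Otherwise every player receives $c$, where $0\le c<1$. Payoffs depend on the strategies only through the score distributions. Hence any profile with the same score distributions as an equilibrium is itself an equilibrium.

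\begin{theorem}\label{thm:main}
Let $n\ge2$, $m\ge1$ and $0\le c<1$. Put $u_0=c$, $u_1=1$, $z_0=1$ and $a_0=0$. For $k=1,2,\dots$, let $z_k$ be the unique solution in $(z_{k-1},\infty)$ of
\begin{equation}\label{eq:poly}
z^n=1-nc+nu_kz,
\end{equation}
and put
\begin{equation}\label{eq:rec}
a_k=\frac{z_k^{n-1}-u_k}{z_k^{n-1}-u_{k-1}},\qquad u_{k+1}=u_k+a_k(u_k-u_{k-1}).
\end{equation}
Then $0=a_0<a_1<a_2<\dots<1$, and the game in which each of $n$ players has $m$ bullets has an equilibrium. In every equilibrium, symmetric or not, each player misses with all his shots with probability $p=1/z_m$, has payoff $v=u_mp^{n-1}$, and has the score distribution $F$ supported on $\{-1\}\cup[0,a_m]$ with
\begin{equation}\label{eq:F}
F(y)=p\,\sqrt[n-1]{\frac{u_k-u_{k-1}y}{1-y}}\qquad\text{for } a_{k-1}\le y\le a_k,\quad 1\le k\le m.
\end{equation}
A profile is an equilibrium if and only if, for each player and each $k$, the distance of bullet $k$, conditional on his earlier shots having missed, has density
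\begin{equation}\label{eq:g}
g_k(x)=\frac{u_k-u_{k-1}}{(n-1)\,z_k\,\sqrt[n-1]{(1-x)^{2n-1}(u_k-u_{k-1}x)^{n-2}}}\qquad\text{on }[a_{k-1},a_k].
\end{equation}
In particular, it is an equilibrium for all players to draw their distances independently from $g_1,\dots,g_m$.
\end{theorem}

For $m=1$ these are the formulae of Alpern and Howard. Notice that $a_k$ and $g_k$ do not depend on $m$. If everyone is given another bullet, it is fired before the others, and the others can be used exactly as before.

The main difficulty is to exclude asymmetric equilibria, in which the firing intervals of different players might interlace. We prepare for the proof with six lemmas, all of which hold for arbitrary stocks $m_1,\dots,m_n$.

Let $F_i$ be the distribution function of Player $i$'s score, and let $p_i=F_i(0-)$ be the probability that he never hits. Write
\[
H_i=\prod_{j\ne i}F_j,\qquad P_i=\prod_{j\ne i}p_j,\qquad Q=\prod_jF_j,\qquad q=\prod_jp_j .
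\]
We always have $F_i(0)>0$, because a shot from a positive distance may miss, and $F_i(1-)=1$. Let $h_i(y)$ be Player $i$'s expected payoff if he scores $y\ge0$. Then $H_i(y-)\le h_i(y)\le H_i(y)$, and $h_i(y)<H_i(y)$ if $H_i$ jumps at $y$. We drop the index $i$ when only one player is being discussed.

For a given strategy, let $\nu_k(E)$ be the probability that the distance of bullet $k$ lies in $E$ and that bullets $k+1,\dots,m$ all miss. Let $L_k$ be the total mass of $\nu_k$, and put $L_0=p$. Then
\begin{equation}\label{eq:nu}
L_m=1,\qquad L_{k-1}=\int x\,d\nu_k,\qquad dF=(1-x)\sum_k d\nu_k\quad\text{on }[0,1].
\end{equation}

Finding a best reply is a portfolio problem of the kind studied by \citet{CS}, and it can be solved one bullet at a time. Define
\begin{equation}\label{eq:V}
V_0=cP,\qquad V_k=\max_{0\le x\le1}\bigl\{(1-x)H(x)+xV_{k-1}\bigr\},\qquad \Delta_k=V_k-V_{k-1}\ge0 .
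\end{equation}
The maximand is upper semicontinuous, so the set $S_k$ of maximisers is non-empty and compact. Using a point of $S_k$ in the problem for $V_{k+1}$, and conversely, gives
\begin{equation}\label{eq:order}
x\Delta_k\le\Delta_{k+1}\le x'\Delta_k\qquad\text{for }x\in S_k,\ x'\in S_{k+1}.
\end{equation}

\begin{lemma}\label{lem:best}
Against fixed strategies of the others, the supremum of a player's payoff is $V_m$. If a strategy attains it, then each $\nu_k$ is concentrated on points of $S_k$ at which $(1-x)h(x)=(1-x)H(x)$.
\end{lemma}

\begin{proof}
The payoff is $V_0L_0+\sum_k\int(1-x)h\,d\nu_k$. By \eqref{eq:nu} and telescoping, it equals
\[
V_m-\sum_{k=1}^m\int\bigl[V_k-(1-x)h(x)-xV_{k-1}\bigr]\,d\nu_k .
\]
Each integrand is non-negative, so it remains only to show that $V_m$ can be approached. Let $x_k=\min S_k$. Then $x_k\le x_{k+1}$: this follows from \eqref{eq:order} if $\Delta_k>0$, and $S_{k+1}=S_k$ if $\Delta_k=0$. Fire at the distances $x_k'=x_k+\epsilon(1-x_k)$. Since $(1-x_k')h(x_k')\ge(1-\epsilon)(1-x_k)H(x_k)$, the payoff tends to $V_m$ as $\epsilon\downarrow0$.
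\end{proof}

The next proof is a standard argument for discontinuous games \citep{DM,Reny}.

\begin{lemma}\label{lem:exist}
An equilibrium exists.
\end{lemma}

\begin{proof}
Restrict the distances to multiples of $1/J$, and take an equilibrium of this finite game. Along a subsequence as $J\to\infty$, these equilibria converge weakly to a profile $\sigma$, and Player $i$'s payoff converges to some $v_i$. The score distributions converge weakly to those of $\sigma$, and the probabilities $p_j$ converge too.

Fix $i$, and define $H$, $V_k$, $x_k$ and $x_k'$ as above with respect to $\sigma$. In the finite game Player $i$ could fire at the distances $x_k'$, rounded up to the grid. If $x_k<1$, the probability that all other scores are strictly below $x_k'$ has lower limit at least $H(x_k)$. Letting $J\to\infty$ and then $\epsilon\downarrow0$ gives $v_i\ge V_m$. So no strategy gives Player $i$ more than $v_i$ against $\sigma$.

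In any profile the payoffs sum to $1-(1-nc)q$. Hence the payoffs under $\sigma$ sum to $\sum_iv_i$, and each player must receive exactly $v_i$.
\end{proof}

From now on we consider an arbitrary equilibrium. The arguments below about atoms, and about gaps common to all the players, follow \citet{AH} and the theory of all-pay auctions \citep{BKV}.

\begin{lemma}\label{lem:atoms}
For every player, $H(0)<1$, $V_0<V_1<\dots<V_m<1$ and $S_k\subset[0,1)$. No score distribution has an atom in $(0,1]$, and at most one has an atom at $0$.
\end{lemma}

\begin{proof}
Since $H(1-)=1$, the inequality $V_{k-1}<1$ implies that $\Delta_k>0$ and $1\notin S_k$. In particular every player has a positive payoff. A player with $H(0)=1$ would have payoff $1$, so he would be the sole winner almost surely and the others would get nothing. Hence $H(0)<1$. It follows from \eqref{eq:V} that $V_{k-1}<1$ implies $V_k<1$, and the first assertion follows by induction.

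Suppose that $F_j$ has an atom at $y\in[0,1)$. For each $i\ne j$ the function $H_i$ jumps at $y$, so $h_i(y)<H_i(y)$, and $F_i$ has no atom at $y$ by Lemma~\ref{lem:best}. If $y>0$, the jump also shows that none of Player $i$'s sets $S_k$ meets $(y-\epsilon,y)$, for small $\epsilon$. So $H_j$ is constant on $(y-\epsilon,y]$. But $y$ lies in one of Player $j$'s sets $S_k$. His function $(1-x)(H_j(x)-V_{k-1})$ therefore attains its maximum $\Delta_k>0$ at $y$, and yet is larger just below $y$, a contradiction.
\end{proof}

It is now convenient to measure distance by the odds of missing, $s=x/(1-x)$. We keep the symbols $F_i$, $H_i$, $Q$ and $S_k$ on the new scale. Then \eqref{eq:V} says that
\[
H(s)\le V_k+\Delta_ks=V_{k-1}+\Delta_k(1+s),\qquad\text{with equality exactly on }S_k.
\]
Let $K_i\subset[0,\infty)$ be the support of the atomless part of Player $i$'s score distribution. It is contained in the union of his sets $S_k$. Let $B=\max\bigcup_iK_i$, which is positive and finite by Lemma~\ref{lem:atoms}. Since $H=1$ on $[B,\infty)$, every $S_k$ lies in $[0,B]$.

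For $1\le k<m$ we have $0<\Delta_{k+1}/\Delta_k<1$ by \eqref{eq:order}. Let $s_k$ be the odds corresponding to $x=\Delta_{k+1}/\Delta_k$, and put $s_0=0$ and $s_m=B$. We call these the player's \emph{breakpoints}. By \eqref{eq:order}, $S_k\subset[s_{k-1},s_k]$. The lines $V_k+\Delta_ks$ have decreasing slopes, and consecutive lines cross at the breakpoints. So the function
\[
\varphi(s)=\min_{1\le k\le m}(V_k+\Delta_ks)
\]
equals $V_k+\Delta_ks$ on $[s_{k-1},s_k]$. It is positive and strictly increasing, and $(\log\varphi)'\le1/(1+s)$ because $V_k\ge\Delta_k$. We have $H_i\le\varphi_i$, with equality on $K_i$.

There are no atoms at $s_1,\dots,s_m$, so the scores in $[s_{k-1},s_k]$ are almost surely those made by bullet $k$. Thus $L_k=F(s_k)$ and $L_{k-1}=F(s_{k-1}-)$ for $1\le k\le m$, and \eqref{eq:nu} becomes
\begin{equation}\label{eq:balance}
\int_{s_{k-1}}^{s_k}s\,dF=F(s_{k-1}-).
\end{equation}

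Let $W_i(s)=cq+\int_{[0,s]}H_i\,dF_i$ be the part of Player $i$'s payoff that comes from scores of at most $s$. Here $cq=V_0L_0$, and by Lemma~\ref{lem:best} bullet $k$ contributes $V_kL_k-V_{k-1}L_{k-1}$. Hence
\begin{equation}\label{eq:Wk}
W(s_k)=V_kF(s_k)\qquad(1\le k\le m).
\end{equation}
Since $H\ge V_k$ on $S_k$, it follows that for $s_{k-1}\le s\le s_k$
\begin{equation}\label{eq:Wbounds}
V_{k-1}F(s)+\Delta_k\bigl(F(s)-F(s_{k-1}-)\bigr)\le W(s)\le V_kF(s).
\end{equation}
Finally,
\begin{equation}\label{eq:total}
\sum_i\bigl(W_i(s)-cq\bigr)=Q(s)-q,
\end{equation}
because ties between hits have probability zero, so that both sides equal the probability that the highest score lies in $[0,s]$. At $s=B$ this is the count of the total payout by which Alpern and Howard found $p$. Using it at every $s$ lets us rule out gaps in each individual player's firing range.

\begin{lemma}\label{lem:support}
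Every point of $[0,B]$ lies in at least two of the sets $K_i$. The functions $F_i$ are Lipschitz on $[0,B]$, and
\[
R(s)=\frac{Q(s)-cq}{1+s}
\]
is strictly increasing there. For each player $K_i=[l_i,B]$, where $l_i=\min S_1$, and we have $l_i<s_1<\dots<s_m$ and $p_i>0$.
\end{lemma}

\begin{proof}
If $s\in K_j$ lies in no other $K_i$, then $H_j$ is constant near $s$. Since $H_j=\varphi_j$ on $K_j$, the point $s$ is isolated in $K_j$, which is impossible for an atomless measure. If $\bigcup_iK_i\ne[0,B]$, there is an interval $(t,t')\subset[0,B]$ that misses the union, with $t'$ in some $K_i$. Then $H_i(t)=H_i(t')=\varphi_i(t')>\varphi_i(t)$, a contradiction. This proves the first assertion.

Let $s\in K_j$ and $s<t\le B$, and choose $i\ne j$ with $s\in K_i$. Then
\[
\frac{F_j(t)}{F_j(s)}\le\frac{H_i(t)}{H_i(s)}\le\frac{\varphi_i(t)}{\varphi_i(s)}\le e^{t-s}.
\]
For $s\notin K_j$ the same bound on $F_j(t)/F_j(s)$ follows by passing to the first point of $K_j$ in $[s,t]$, if there is one. So $F_j$ is Lipschitz.

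Now take $s\in(0,B)$ which is not a breakpoint and at which every $F_j$ is differentiable. Let $A=\{i:s\in K_i\}$ and $N=|A|\ge2$. For $j\notin A$ we have $F_j'(s)=0$, so
\begin{equation}\label{eq:Qprime}
(N-1)Q'=\sum_{i\in A}F_iH_i'.
\end{equation}
If $i\in A$ and $s$ lies in Player $i$'s interval $(s_{k-1},s_k)$, then $H_i$ touches $\varphi_i$ from below at $s$, so $H_i'=\Delta_k$. By \eqref{eq:Wbounds},
\begin{equation}\label{eq:slopes}
(1+s)F_iH_i'=Q-V_{k-1}F_i\ge Q-W_i,\qquad sF_iH_i'=Q-V_kF_i\le Q-W_i .
\end{equation}
The first inequality is strict unless $F_i(s)=F_i(s_{k-1}-)$, and this holds for at most one point $s$ of $K_i\cap(s_{k-1},s_k)$. By \eqref{eq:total}, $\sum_{i\in A}W_i\le Q-q+Ncq$. So for almost every $s$,
\[
(N-1)(1+s)Q'>NQ-\sum_{i\in A}W_i\ge(N-1)(Q-cq)+(1-c)q.
\]
Thus $R'>0$ almost everywhere, and $R$ is strictly increasing.

We know that $K_i\subset[l_i,B]$. Also $l_i<B$, since otherwise Player $i$ would have an atom at $B$. If $K_i\ne[l_i,B]$, then $F_i$ is constant on an interval $[t,t']$ with $t<t'\le B$ and $t\in K_i\cup\{l_i\}$. The point $t$ lies in some $S_k$, so it maximises $(H_i(s)-V_{k-1})/(1+s)$. But on $[t,t']$ we have
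\[
F_i(t)\,\frac{H_i(s)-V_{k-1}}{1+s}=R(s)-\frac{F_i(t)V_{k-1}-cq}{1+s}.
\]
This is strictly increasing in $s$, because $F_i(t)V_{k-1}\ge p_iV_0=cq$. The contradiction shows that $K_i=[l_i,B]$.

Finally, $L_k\ge F(0)>0$ for $k\ge1$, so each bullet scores with positive probability. As there are no atoms at positive distances, $l_i<s_1<\dots<s_m$. Then \eqref{eq:balance} with $k=1$ gives $p_i>0$.
\end{proof}

We may therefore normalise by putting
\[
G_i=F_i/p_i,\qquad \psi_i=\varphi_i/P_i,\qquad \theta_i=\psi_i(0)=V_1/P_i\ge1 .
\]
Equation \eqref{eq:balance} holds with $G$ in place of $F$, where $G(0-)=1$. We recover $F$ as $G/G(B)$. Since $H_i=\varphi_i$ on $[l_i,B]$, while $G_i=1$ and $H_i\le\varphi_i$ on $[0,l_i)$,
\begin{equation}\label{eq:max}
G_i=\max\Bigl\{1,\frac{Q}{q\psi_i}\Bigr\}\quad\text{on }[0,B],\qquad G_i=\frac{Q}{q\psi_i}\quad\text{on }[l_i,B].
\end{equation}
With $r_k=V_k/\Delta_k$, the definition of the breakpoints gives
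\begin{equation}\label{eq:r}
(\log\psi)'=\frac1{s+r_k}\ \text{ on }(s_{k-1},s_k),\qquad r_1=\frac{\theta}{\theta-c},\qquad r_{k+1}=1+r_k\Bigl(1+\frac1{s_k}\Bigr).
\end{equation}

These formulae suggest how to compare two players. If one player's $G$ grows faster, his breakpoints come sooner, by \eqref{eq:balance}. His $\psi$ then grows more slowly, by \eqref{eq:r}, so his $G$ continues to grow faster, by \eqref{eq:max}. The next two lemmas make this precise.

\begin{lemma}\label{lem:compare}
Consider two players, in the same equilibrium or in different equilibria of the game, and mark the quantities of the second with a tilde. Let $0\le T\le\min(B,\tilde B)$. Suppose that $\theta\le\tilde\theta$, and that $\gamma=G/\tilde G$ is non-decreasing on $[0,T]$ with $\gamma(0)\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $1\le k\le\tilde m$ and $\tilde s_k\le T$, then $k\le m$ and $s_k\le\tilde s_k$. If moreover $s_k=\tilde s_k$, then $G=\tilde G$ on $[0,\tilde s_k]$.
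\item If $T<\min(B,\tilde B)$, then $\tilde\psi/\psi$ is non-decreasing on $[T,T+\epsilon]$ for some $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\gamma(0-)=1$ and use induction on $k$. We have $s_{k-1}\le\tilde s_{k-1}<T\le B$, so $k\le m$. Since $dG\ge\gamma\,d\tilde G$ on $(0,T]$, equation \eqref{eq:balance} gives
\begin{align*}
\int_{s_{k-1}}^{\tilde s_k}s\,dG
&\ge\int_{\tilde s_{k-1}}^{\tilde s_k}s\gamma\,d\tilde G
\ge\gamma(\tilde s_{k-1}-)\int_{\tilde s_{k-1}}^{\tilde s_k}s\,d\tilde G\\
&=G(\tilde s_{k-1}-)\ge G(s_{k-1}-)=\int_{s_{k-1}}^{s_k}s\,dG .
\end{align*}
By Lemma~\ref{lem:support}, $G$ is strictly increasing just to the left of $s_k$. Hence $s_k\le\tilde s_k$.

If $s_k=\tilde s_k$, all three inequalities are equalities. For $k\ge2$ the third gives $s_{k-1}=\tilde s_{k-1}$, so $\gamma(\tilde s_{k-1}-)=1$ by induction; for $k=1$ this holds by definition. Since $\tilde G$ is strictly increasing just to the left of $\tilde s_k$, the second then gives $\gamma(\tilde s_k)=1$. So $\gamma=1$ on $[0,\tilde s_k]$.

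(b) Choose $j$ and $k$ with $s_{j-1}\le T<s_j$ and $\tilde s_{k-1}\le T<\tilde s_k$. By (a), each of $s_1,\dots,s_{k-1}$ is at most the corresponding breakpoint of the second player, and so $j\ge k$. As $c\ge0$ we have $r_1\ge\tilde r_1$. The recursion in \eqref{eq:r} now gives $r_j\ge r_k\ge\tilde r_k$. Hence $(\log\psi)'\le(\log\tilde\psi)'$ just to the right of $T$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $\theta_i\le\theta_j$ in an equilibrium, then $G_i/G_j$ is non-decreasing and at least $1$ on $[0,B]$, and $m_i\ge m_j$. Any two players with equal stocks have the same score distribution.
\end{lemma}

\begin{proof}
Let $T$ be the largest number in $[0,B]$ such that $\psi_j/\psi_i$ is non-decreasing on $[0,T]$. On this interval $\psi_j\ge\psi_i$, so $G_i\ge G_j$ by \eqref{eq:max}. At points of $[0,T]$ below $l_j$ we have $G_i/G_j=G_i$. At the remaining points $Q/(q\psi_i)\ge Q/(q\psi_j)=G_j\ge1$, so $G_i/G_j=\psi_j/\psi_i$. The continuous function $G_i/G_j$ is therefore non-decreasing on $[0,T]$. By Lemma~\ref{lem:compare}(b), $T=B$.

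Lemma~\ref{lem:compare}(a) with $k=m_j$ now gives $m_i\ge m_j$. If $m_i=m_j$, the $k$th breakpoints of both players equal $B$, so $G_i=G_j$ and $F_i=F_j$. Any two players can be labelled so that $\theta_i\le\theta_j$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that the recursion is well defined. Suppose that $0\le a_{k-1}<1$, that $0\le u_{k-1}<u_k$, and that
\begin{equation}\label{eq:ind}
z_{k-1}^n=1-nc+nu_{k-1}z_{k-1},\qquad z_{k-1}^{n-1}=\frac{u_k-u_{k-1}a_{k-1}}{1-a_{k-1}} .
\end{equation}
All this holds for $k=1$. The function $z^n-nu_kz-1+nc$ is convex for $z>0$, is negative at $z_{k-1}$ and tends to infinity, so it has exactly one larger zero $z_k$. The function $(u_k-u_{k-1}y)/(1-y)$ increases strictly to infinity on $[0,1)$. It therefore takes the value $z_k^{n-1}$ at one point, which lies in $(a_{k-1},1)$ and is the number $a_k$ in \eqref{eq:rec}. Then $u_{k+1}>u_k$ and $u_{k+1}-u_ka_k=u_k-u_{k-1}a_k$, so \eqref{eq:ind} holds for $k+1$.

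An equilibrium exists by Lemma~\ref{lem:exist}. In any equilibrium the players have a common score distribution $F$, by Lemma~\ref{lem:rank}. By Lemmas~\ref{lem:atoms} and~\ref{lem:support}, $F$ has no atom at $0$, is strictly increasing on $[0,B]$, and satisfies $F^{n-1}=\varphi$ there. Define
\[
\hat u_k=V_k/p^{n-1},\qquad \hat z_k=F(s_k)/p,\qquad \hat a_k=s_k/(1+s_k)\qquad(0\le k\le m).
\]
Then $\hat u_0=c$, $\hat u_1=1$, $\hat a_0=0$ and $1=\hat z_0<\hat z_1<\dots<\hat z_m$. Equations \eqref{eq:Wk} and \eqref{eq:total} at $s=s_k$ give
\[
n(\hat u_k\hat z_k-c)=\hat z_k^{\,n}-1,
\]
which is \eqref{eq:poly}. On the original scale, $F^{n-1}=\varphi$ is \eqref{eq:F} for the hatted quantities, and putting $y=\hat a_k$ gives the first equation in \eqref{eq:rec}. For $k<m$ the second is the definition $\hat a_k=\Delta_{k+1}/\Delta_k$. By induction the hatted quantities are those in the theorem. Since $F(B)=1$ we have $p=1/z_m$, and the payoff is $V_m=u_mp^{n-1}$.

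By \eqref{eq:nu}, the conditional distribution $\nu_k/L_k$ of bullet $k$ has density $F'(x)/((1-x)pz_k)$ on $[a_{k-1},a_k]$, which is \eqref{eq:g}. Conversely, \eqref{eq:nu} shows that these conditional distributions determine the score distribution. A profile that has them therefore has the same score distributions as an equilibrium, and so is an equilibrium.
\end{proof}

For $m=1$ the equilibrium strategies themselves are unique. For $m\ge2$ they are not, so uniqueness of the score distribution is the most that can be asked. Indeed, take bounded functions $f_1$ on $[a_0,a_1]$ and $f_2$ on $[a_1,a_2]$ with $\int f_1(x)\,dx=\int xf_2(x)\,dx=0$. Adding a small multiple of $f_1(x_1)f_2(x_2)\prod_{k\ge3}g_k(x_k)$ to the density $\prod_kg_k(x_k)$ changes none of the measures $\nu_k$.

\subsection{Special cases}

\begin{proposition}
In the constant-sum case $c=1/n$, with $m$ bullets each,
\[
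a_k=\frac{kn}{kn+1},\qquad p^{n-1}=\prod_{k=1}^m\frac{kn-n+1}{kn},
\]
and the firing density of bullet $k$ on $[a_{k-1},a_k]$ is
\[
g_k(x)=\frac1{\sqrt[n-1]{kn^2(1-x)^{2n-1}\bigl(kn-(kn-n+1)x\bigr)^{n-2}}}\,.
\]
\end{proposition}

\begin{proof}
Equation \eqref{eq:poly} becomes $z_k^{n-1}=nu_k=u_k/u_0$. Suppose that $u_{k-1}/u_k=(kn-n+1)/(kn)$, as is true for $k=1$. Then \eqref{eq:rec} gives $a_k=kn/(kn+1)$ and $u_k/u_{k+1}=(kn+1)/(kn+n)$, which completes an induction. The formulae for $p$ and $g_k$ follow by substitution.
\end{proof}

For $n=2$ we obtain
\[
g_k(x)=\frac1{4k(1-x)^3}\qquad\text{for }\frac{2k-2}{2k-1}\le x\le\frac{2k}{2k+1},
\]
which is the symmetric case of the solution of \citet{Restrepo}. For $m=1$ we obtain the density found by \citet{HAR} and \citet{AH}.

\begin{proposition}
In the prize competition case $c=0$, with $m$ bullets each, the payoff is $v=(1-z_m^{-n})/n$, and it increases strictly with $m$. More generally, $v$ increases strictly with $m$ if $c<1/n$, and decreases strictly with $m$ if $c>1/n$.
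\end{proposition}

\begin{proof}
Dividing \eqref{eq:poly} for $k=m$ by $z_m^n$ gives $nv=1-(1-nc)z_m^{-n}$, and $z_m$ increases strictly with $m$.
\end{proof}

The case $c=0$, $m=1$ is that of \citet{Sakaguchi} and \citet{HO}. With two players, $c=0$ and $m=1,2,3$, the longest firing distances $a_m$ are approximately $0.586$, $0.762$ and $0.835$, and the payoffs are approximately $0.414$, $0.458$ and $0.473$.

\section{Unequal stocks of bullets}

For unequal stocks we have no formula like \eqref{eq:F}, but the lemmas still give the form of the equilibria. They also show that, when there are many bullets in all, the duel is close to a lottery in which each bullet is a ticket, as in the contest of \citet{Tullock}. The theorem is stated on the original distance scale.

\begin{theorem}\label{thm:unequal}
Let $n\ge2$, $0\le c<1$ and $m_1\ge m_2\ge\dots\ge m_n\ge1$, and put $M=\sum_im_i$. The game has an equilibrium, and every equilibrium has the following properties.
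\begin{enumerate}[label=\textup{(\alph*)}]
\item There are numbers $0=b_1=b_2\le\dots\le b_n<b<1$ such that Player $i$'s score has support $\{-1\}\cup[b_i,b]$. The only possible atom in $[0,1]$ is an atom of Player~$1$ at $0$, and it is present if and only if $m_1>m_2$.
\item If $m_i=m_j$ then $F_i=F_j$. If $m_i>m_j$ then $F_i/F_j$ is non-decreasing on $[-1,1]$, and Player $i$ has a strictly greater payoff than Player $j$.
\item The probabilities $\pi_i$ of winning the unit prize by a hit satisfy
\[
\sum_{i=1}^n\Bigl|\pi_i-\frac{m_i}{M}\Bigr|\le\frac{10+8\log(1+M)}{(1-c)M}\,.
\]
\end{enumerate}
If the stocks take at most two different values, then all equilibria have the same score distributions.
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{lem:exist}. We work on the odds scale again.

\emph{Parts (a) and (b).} By Lemma~\ref{lem:rank}, $m_i=m_j$ implies $F_i=F_j$ and hence $\theta_i=\theta_j$, while $m_i>m_j$ implies $\theta_i<\theta_j$. The same lemma gives $G_1\ge\dots\ge G_n$. So $l_1\le\dots\le l_n$, and by Lemma~\ref{lem:atoms} only $G_1(0)$ can exceed $1$. Since $0$ lies in two of the sets $K_i$, we have $l_1=l_2=0$. Therefore
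\begin{equation}\label{eq:theta}
\theta_1=H_1(0)/P_1=1,\qquad\theta_2=H_2(0)/P_2=G_1(0),
\end{equation}
and $G_1(0)>1$ exactly when $m_1>m_2$. With Lemma~\ref{lem:support} this proves (a).

If $m_i>m_j$, Lemma~\ref{lem:rank} shows that $F_i/F_j$ is non-decreasing. Its final value is $1$, so $F_i\le F_j$, and hence $H_i\ge H_j$ and $P_i\ge P_j$. By \eqref{eq:V}, Player $i$'s value $V_{m_j}$ is at least Player $j$'s payoff. His own payoff $V_{m_i}$ is strictly greater, by Lemma~\ref{lem:atoms}.

\emph{Part (c).} Put $\kappa=1/(1-c)$. We first show that $Q$ is nearly linear. Since $R$ is increasing,
\[
(1-c)q\le R(0)\le R(s)\le R(B)\le\frac1{1+B}\qquad(0\le s\le B).
\]
Thus $(1+B)q\le\kappa$ and $BQ(s)\le1+s+\kappa$. For a lower bound, return to \eqref{eq:Qprime}. We now know that a player outside $A$ has $l_i>s$, so that $W_i(s)=cq$. The second inequality in \eqref{eq:slopes}, together with \eqref{eq:total}, gives
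\[
(N-1)sQ'\le NQ-\sum_{i\in A}W_i=(N-1)Q+(1-Nc)q .
\]
Hence $sQ'\le Q+q$ almost everywhere. So $(Q+q)/s$ is non-increasing, and $Q+q\ge s/B$. Altogether,
\begin{equation}\label{eq:linear}
s-\kappa\le BQ(s)\le1+s+\kappa\qquad(0\le s\le B).
\end{equation}

Let $\mu_i$ be the measure $dF_i/F_i$ on $[0,B]$, so that $\pi_i=\int Q\,d\mu_i$. By \eqref{eq:balance}, the integrals of $s$ and $1+s$ with respect to $dF$ over $[s_{k-1},s_k]$ are $F(s_{k-1}-)$ and $F(s_k)$. On that interval $F$ lies between these two values. Summing over $k$, we get
\begin{equation}\label{eq:count}
\int s\,d\mu_i\le m_i\le\int(1+s)\,d\mu_i .
\end{equation}
With \eqref{eq:linear} this gives $|B\pi_i-m_i|\le(1+\kappa)\mu_i[0,B]\le2\kappa\,\mu_i[0,B]$.

The measure $\mu=\sum_i\mu_i$ has mass at most $1$ at $0$. By \eqref{eq:Qprime}, its density on $(0,B]$ is
\[
\frac{Q'}{Q}=\frac1{N-1}\sum_{i\in A}(\log\varphi_i)'\le\frac2{1+s}.
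\]
By \eqref{eq:count}, $\int s\,d\mu\le M$, so $\mu$ has mass at most $1$ beyond $s=M$. Hence $\mu[0,B]\le2+2\log(1+M)$, and
\[
D:=\sum_i|B\pi_i-m_i|\le4\kappa\bigl(1+\log(1+M)\bigr).
\]
The other half of \eqref{eq:count} gives $M\le1+2B$, so $Mq\le2\kappa$. Since $\sum_i\pi_i=1-q$, we have $|M-B(1-q)|\le D$. Therefore
\[
\sum_i|M\pi_i-m_i|\le|M-B|(1-q)+D\le Mq+2D\le\kappa\bigl(10+8\log(1+M)\bigr).
\]

\emph{Uniqueness.} Equal stocks are covered by Theorem~\ref{thm:main}. Suppose that $n_1$ players have the larger stock and $n_2=n-n_1$ have the smaller. By (b) it is enough to consider Players $1$ and $n$. Write $\alpha=\log\psi_1$, $\beta=\log\psi_n$, $l=l_n$ and $\theta=\theta_n$. The equations $H_i=\varphi_i$ on $K_i$ become
\begin{align*}
(n_1-1)\log G_1+n_2\log G_n&=\alpha\quad\text{on }[0,B],\\
n_1\log G_1+(n_2-1)\log G_n&=\beta\quad\text{on }[l,B].
\end{align*}
Since $n_1n_2-(n_1-1)(n_2-1)=n-1$, on $[l,B]$ we have
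\begin{equation}\label{eq:two}
(n-1)\log G_1=n_2\beta-(n_2-1)\alpha,\qquad(n-1)\log G_n=n_1\alpha-(n_1-1)\beta .
\end{equation}

Take a second equilibrium, marked with tildes. If $n_1=1$, then $l=\tilde l=0$, and we label the equilibria so that $\tilde\theta\le\theta$. By \eqref{eq:theta}, $G_1(0)\ge\tilde G_1(0)$.

If $n_1\ge2$, there are no atoms at $0$, and we label the equilibria so that $\tilde l\le l$. On $[0,\tilde l]$ both satisfy $G_n=1$ and $G_1^{n_1-1}=\psi_1$. They agree on this interval. For suppose that $\psi_1=\tilde\psi_1$ on $[0,T]$ with $T<\tilde l$; this equality holds at $0$ by \eqref{eq:theta}. Then Lemma~\ref{lem:compare}(b), applied in both directions, extends the equality beyond $T$. In particular $R(\tilde l)/q=\tilde R(\tilde l)/\tilde q$. Also, $l$ lies in Player $n$'s set $S_1$ and $G_n(l)=1$, so $R(l)/q=\theta-c$, and likewise in the second equilibrium. As $R$ is increasing,
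\begin{equation}\label{eq:entry}
R(s)/q\ge\tilde\theta-c\qquad\text{for }\tilde l\le s\le l .
\end{equation}
Taking $s=l$ shows that $\tilde\theta\le\theta$ in this case too.

In both cases, put $B^*=\min(B,\tilde B)$, and let $T$ be the largest number in $[0,B^*]$ such that $\tilde\alpha-\alpha$ and $\beta-\tilde\beta$ are non-decreasing on $[0,T]$. The ratios $G_1/\tilde G_1$ and $\tilde G_n/G_n$ are at least $1$ at $0$. We claim that they are non-decreasing on $[0,T]$. Below $\tilde l$ they are constant, and above $l$ the claim follows from \eqref{eq:two}. Between $\tilde l$ and $l$ we have $G_n=1$, which deals with the second ratio. For the first, $R'\ge0$, \eqref{eq:entry} and \eqref{eq:r} show that almost everywhere on $(\tilde l,l)\cap[0,T]$
\[
n_1(\log G_1)'=\frac{Q'}{Q}\ge\frac{R}{cq+(1+s)R}\ge\frac{\tilde\theta-c}{\tilde\theta+(\tilde\theta-c)s}\ge\tilde\beta'.
\]
On the same set $(n_1-1)(\log G_1)'=\alpha'\le\tilde\alpha'$. Combining these inequalities,
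\[
(n-1)(\log G_1)'\ge n_2\tilde\beta'-(n_2-1)\tilde\alpha'=(n-1)(\log\tilde G_1)',
\]
and the claim is proved.

Lemma~\ref{lem:compare} therefore applies to Player $1$ in the two equilibria, and to Player $n$ in the two equilibria taken in the opposite order. Part (b) of the lemma shows that $T=B^*$. If $\tilde B\le B$, part (a) for Player $1$ with $k=m_1$ gives $B\le\tilde B$. If $B\le\tilde B$, part (a) for Player $n$ with $k=m_n$ gives $\tilde B\le B$. So $B=\tilde B$, and the equality case of part (a) gives $G_1=\tilde G_1$ and $G_n=\tilde G_n$.
\end{proof}

\section{Conclusion}

We have found all the equilibria of the silent duel for any number of equally accurate players, any common number of bullets and any consolation prize in $[0,1)$. The one-bullet theorem of Alpern and Howard and the symmetric case of Restrepo's two-player solution are both special cases. For unequal stocks we have shown that equilibria exist, and that their score distributions are unique when the stocks have two sizes. We have not proved uniqueness for three or more sizes. Theorem~\ref{thm:unequal}(c) does show that, for fixed $c$ and a large total number of bullets, all equilibria give nearly the same chances of winning.

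\begin{thebibliography}{99}

\bibitem[Abraham(2023)]{Abraham}
Abraham, L. (2023): ``A Game of Competition for Risk,'' arXiv:2305.18941.

\bibitem[Alpern and Howard(2017)]{AH}
Alpern, S. and J. V. Howard (2017): ``A Short Solution to the Many-Player Silent Duel with Arbitrary Consolation Prize,'' arXiv:1712.00274.

\bibitem[Baye et~al.(1996)]{BKV}
Baye, M. R., D. Kovenock and C. G. de Vries (1996): ``The All-Pay Auction with Complete Information,'' \emph{Economic Theory}, 8, 291--305.

\bibitem[Chade and Smith(2006)]{CS}
Chade, H. and L. Smith (2006): ``Simultaneous Search,'' \emph{Econometrica}, 74, 1293--1307.

\bibitem[Dasgupta and Maskin(1986)]{DM}
Dasgupta, P. and E. Maskin (1986): ``The Existence of Equilibrium in Discontinuous Economic Games, I: Theory,'' \emph{Review of Economic Studies}, 53, 1--26.

\bibitem[Henig and O'Neill(1992)]{HO}
Henig, M. and B. O'Neill (1992): ``Games of Boldness, Where the Player Performing the Hardest Task Wins,'' \emph{Operations Research}, 40, 76--86.

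\bibitem[Hilhorst and Appert-Rolland(2017)]{HAR}
Hilhorst, H. J. and C. Appert-Rolland (2017): ``Mixed-Strategy Nash Equilibrium for a Discontinuous Symmetric $N$-Player Game,'' arXiv:1710.09462.

\bibitem[Karlin(1959)]{Karlin}
Karlin, S. (1959): \emph{Mathematical Methods and Theory in Games, Programming, and Economics, Vol.~2: The Theory of Infinite Games}, Addison-Wesley.

\bibitem[Presman and Sonin(2006)]{PS}
Presman, E. and I. Sonin (2006): ``The Existence and Uniqueness of Nash Equilibrium Point in an $m$-Player Game `Shoot Later, Shoot First!','' \emph{International Journal of Game Theory}, 34, 185--205.

\bibitem[Radzik(1996)]{Radzik}
Radzik, T. (1996): ``Results and Problems in Games of Timing,'' in \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monograph Series, 30, 269--292.

\bibitem[Reny(1999)]{Reny}
Reny, P. J. (1999): ``On the Existence of Pure and Mixed Strategy Nash Equilibria in Discontinuous Games,'' \emph{Econometrica}, 67, 1029--1056.

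\bibitem[Restrepo(1957)]{Restrepo}
Restrepo, R. (1957): ``Tactical Problems Involving Several Actions,'' in \emph{Contributions to the Theory of Games, Vol.~III}, Princeton University Press, 313--335.

\bibitem[Sakaguchi(1978)]{Sakaguchi}
Sakaguchi, M. (1978): ``Marksmanship Contests: Non-Zero-Sum Game of Timing,'' \emph{Mathematica Japonica}, 22, 585--596.

\bibitem[Tullock(1980)]{Tullock}
Tullock, G. (1980): ``Efficient Rent Seeking,'' in \emph{Toward a Theory of the Rent-Seeking Society}, Texas A\&M University Press, 97--112.

\end{thebibliography}

\end{document}
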